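# Sample Size Sets a Sharp Limit on the Neighborhood Alignment of Least-Squares Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Umar and Laio found that, for Gaussian inputs, two independently trained linear networks lose all alignment at the interpolation threshold. We determine how much of this loss another input distribution can undo. We keep their linear teacher, Gaussian label noise and rank-one student, take $n\ge d$ training samples in dimension $d$, and allow every input distribution in general position. Let $d\to\infty$ with $n/d\to\alpha$, and then let the number $N$ of test points grow. The largest possible expected fraction of test points with the same nearest neighbor in both networks tends to $1-2/(3\alpha)$, for every finite signal-to-noise ratio. We also obtain the exact limit for $k$ neighbors. At the threshold $n=d$, the smallest possible expected Information Imbalance tends to $1/2$ whenever $1\ll N\ll n$, halfway between perfect alignment and independence. The scale $N\asymp n$ is sharp: for $N\gg n\gg1$, we construct inputs on which the networks are almost perfectly aligned at the threshold, even when the labels are pure noise.

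## 1 Introduction

Networks trained separately often organize their inputs in similar ways [2]. Much of the evidence comes from comparing neighborhoods, and this local agreement survives calibrations that remove most of the global agreement [3]. It is therefore natural to ask what controls the number of neighbors that two networks share.

Umar and Laio [1] studied this question for two-layer linear networks with isotropic Gaussian inputs. With $\alpha=n/d>1$ training samples per dimension and signal-to-noise ratio SNR, they derived the correlation

$$\rho^*=\frac{\mathrm{SNR}}{\mathrm{SNR}+1/(\alpha-1)}$$

between the hidden representations. The representations thus become independent as $\alpha\to1$. Experiments with nonlinear networks and image data also showed a minimum near the interpolation threshold.

The accompanying peak in test error cannot be removed by changing the inputs, as long as they remain in general position [5, 6]. This does not settle the matter for alignment. Neighbor ranks ignore the scale of a representation, so two networks with enormous errors might still order the data identically. Three questions arise: *(i)* how much alignment the best input distribution can give at a given sample size and SNR; *(ii)* whether some loss at the threshold is unavoidable; and *(iii)* whether the answer depends on the resolution at which neighborhoods are compared.

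We answer these questions for $n\ge d$, with the teacher, noise and student of [1]. On the inputs we assume only general position and a finite SNR. Our contributions are the following.

- We find the largest possible expected overlap of $k$-neighborhoods, in the limit $d\to\infty$ followed by $N\to\infty$. It equals $1-(1-c_k)/\alpha$, where $c_1=1/3$, $c_2=10/27$ and $c_k\to1/2$. It does not depend on the SNR (Theorem 1).
- At the threshold, we show that the smallest possible expected Information Imbalance tends to $1/2$ when $1\ll N/k\ll n$. The lower bound is non-asymptotic. It holds even if the source is an arbitrary independent representation, such as the raw input (Theorem 2).
- We show that both obstructions disappear when $N/k\gg d\gg1$. The overlap, the Information Imbalance and the estimator of [1] can then all indicate asymptotically perfect alignment (Theorem 3).

## 2 Representational Alignment from Neighbor Ranks

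Two representations $A$ and $B$ are evaluated on the same i.i.d. test inputs $x_1,\dots,x_N$. Let $r^A_{ij}\in\{1,\dots,N-1\}$ be the rank of $j$ when the other points are sorted by distance from $i$ in $A$. For $1\le k<N$, write $\mathcal N^A(i)=\{j:r^A_{ij}\le k\}$.

**Neighborhood overlap.** The mutual nearest-neighbor score [2, 3] is

$$O_k=\frac1{kN}\sum_{i=1}^N\big|\mathcal N^A(i)\cap\mathcal N^B(i)\big|.$$

It equals $1$ for identical neighborhoods and has mean $k/(N-1)$ for independent representations.

**Information Imbalance.** The Information Imbalance [4] is the normalized mean rank in $B$ of the neighbors in $A$:

$$\Delta_k(A\to B)=\frac{2}{kN(N-1)}\sum_{i=1}^N\sum_{j\in\mathcal N^A(i)}r^B_{ij}.$$

The case $k=1$ is the definition in [1]. For $k\ll N$, values near $0$ mean alignment, and independent representations give values near $1$.

**Conditional Copula Entropy.** The estimator of [1] places the ranks $\{r^B_{ij}:r^A_{ij}=1\}$ in $M\approx\sqrt N$ equal bins. With bin frequencies $f_1,\dots,f_M$, it is

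$$\widehat{\mathrm{CCE}}=\log M+\sum_b f_b\log f_b\in[0,\log M].$$

A shared neighbor has rank at most $k$, and the histogram has entropy at most $\log2+(1-f_1)\log M$. Hence

$$\Delta_k\le2(1-O_k)+\frac{2k}{N-1},\qquad \widehat{\mathrm{CCE}}\ge f_1\log M-\log2,\qquad f_1\ge O_1.\tag{1}$$

## 3 Linear Teacher-Student Setting with General Inputs

Throughout, $n\ge d\ge3$. Inputs are drawn from a distribution $P$ on $\mathbb R^d$, and labels are

$$y=s(x)+\epsilon,\qquad s(x)=w^*\cdot x,\qquad \epsilon\sim\mathcal N(0,1),$$

with independent noise. We set $\mathrm{SNR}=\mathbb E\,s(x)^2<\infty$.

We call the model $(P,w^*)$ *admissible* if $P$ is in general position, meaning that every hyperplane through the origin has probability zero. This covers all distributions with a density, as well as many polynomial and random neural feature maps [5]. Some such condition is needed, since inputs confined to a line are trivially aligned. Suprema and infima below range over admissible models with a given SNR.

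**The trained representation.** The student $x\mapsto W_2W_1x$ is at a global minimum of the squared loss. Its end-to-end weight is therefore the least-squares solution $\hat w=(X^\top X)^{-1}X^\top y$. As in [1], we adopt the rank-one first layer associated with small initialization [8]. Hidden distances are then proportional to $|\hat w\cdot(x-x')|$.

For independent training sets $\mathcal D^a,\mathcal D^b$ of size $n$, we may thus take

$$A(x)=\hat w^a\cdot x,\qquad B(x)=\hat w^b\cdot x.$$

We do not use the shared-eigenbasis assumption of [1]. Expectations are over both training sets and an independent test set.

Given $X$, the vector $\hat w$ has a density. Also, any three test inputs are almost surely linearly independent. So, almost surely, the values $A(x_i)$ are nonzero and distinct, and the ranks have no ties.

**The noise field.** Write $A=s+\xi$. Given $X$, the field $\xi$ is centered Gaussian, with covariance and variance

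$$\kappa(x,x')=x^\top(X^\top X)^{-1}x',\qquad v(x)=\kappa(x,x).$$

We measure the distance from the threshold by $\delta=1-d/(n+1)$.

## 4 Results

We first give the optimal overlap for all $\alpha\ge1$. We then treat the Information Imbalance at the threshold, and finally the effect of a large test set.

### 4.1 The largest possible neighborhood overlap

In a sequence of fair coin tosses, let $q_j$ be the probability that toss $j$ is one of the first $k$ heads. Define

$$q_j=\tfrac12\,\mathbb P\big(\mathrm{Bin}(j-1,\tfrac12)<k\big),\qquad c_k=\frac1k\sum_{j\ge1}q_j^2.$$

Equivalently, $c_k=\mathbb E\min(T,T')/(4k)$, where $T$ and $T'$ are independent waiting times for the $k$-th head. Thus $c_1=1/3$, $c_2=10/27$ and $c_k\to1/2$.

**Theorem 1 (Optimal overlap).** *Fix $k\ge1$ and $\mathrm{SNR}\in[0,\infty)$. Let $n\ge d$ with $n/d\to\alpha\in[1,\infty)$. Then*

$$\lim_{N\to\infty}\ \limsup_{d\to\infty}\ \left|\,\sup_{(P,w^*)}\mathbb E\,O_k-\Big(1-\frac{1-c_k}{\alpha}\Big)\right|=0.$$

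*For $k=1$ the optimal value is $1-2/(3\alpha)$, which is $1/3$ at the threshold.*

The proof is in Appendices C.1 and D.1. It separates three kinds of test points.

- Points with almost no noise may keep all their neighbors. A leverage identity limits their fraction to $1-1/\alpha$.
- Points with moderate noise lose their neighbors, because the noise exceeds the spacing between test points.
- Points with large noise can share their *magnitude* across networks. Their *signs*, however, behave like independent fair coins for every $P$.

A point of the third kind must find its neighbors among points of its own sign. The best case is that both networks scan the same list of candidates, and each keeps the first $k$ whose sign matches. This gives $c_k$.

The limit is attained by inputs of the form

$$x=(u,\ e^{Kt}z),\qquad u\sim\mathcal N(0,1),\quad t\sim\mathrm{Unif}[0,1],\qquad s(x)=\sqrt{\mathrm{SNR}}\;u,\tag{2}$$

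where $z\sim\mathcal N(0,I_{d-1})$, the variables $u,t,z$ are independent, and $K\to\infty$.

Rescaling coordinates does not change least-squares predictions. These inputs can therefore be given the same mean and covariance as those of [1], and their signal is also Gaussian. Yet Gaussian inputs have limiting overlap $0$ at every finite $\alpha$ and SNR, because $\rho^*<1$.

### 4.2 The Information Imbalance at the interpolation threshold

**Theorem 2 (Optimal Information Imbalance).**

*(a) Let $B$ be the trained student in an admissible model. Let $A$ be any representation in any metric space that is independent of $\mathcal D^b$ and of the test set, with ties broken by index. Then*

$$\mathbb E\,\Delta_k(A\to B)\ \ge\ \frac12-2\sqrt{\frac N{kn}}-6\sqrt{(1+\mathrm{SNR})\,\delta}.$$

*(b) For two independently trained students and $n=d$,*

$$\inf_{(P,w^*)}\mathbb E\,\Delta_k(A\to B)\ \le\ \frac12+\frac{8k}{N-1}+\frac8n.$$

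*Moreover, $\sup\mathbb E\,\widehat{\mathrm{CCE}}\ge(\frac12-o(1))\log M$ as $n=d\to\infty$ and $N\to\infty$.*

At $n=d$ we have $\delta=1/(n+1)$. For fixed SNR, the infimum therefore tends to $1/2$ throughout the range $1\ll N/k\ll n$.

The proof is in Appendices C.2 and D.1. Consider the inputs that have a given test point as a neighbor in $A$. The network $B$ sends about half of them to each side of the origin, and the test point cannot be close to both halves. This argument uses no property of $A$ beyond independence.

### 4.3 Beyond the resolution of the training set

The ratio $k/N$ is roughly the probability mass of a neighborhood. Theorem 2 requires this mass to be much larger than $1/n$. This requirement is sharp.

**Theorem 3 (Perfect alignment at finer resolution).** *For all $n\ge d\ge3$, $N>k$ and $\mathrm{SNR}\in[0,\infty)$,*

$$\sup_{(P,w^*)}\mathbb E\,O_k\ \ge\ 1-\frac{2kd}N-\frac3{\sqrt n}.$$

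*If $d\to\infty$ and $N/(kd)\to\infty$, there are admissible models for which, simultaneously,*

$$\mathbb E\,O_k\to1,\qquad \mathbb E\,\Delta_k\to0,\qquad \mathbb E\,\widehat{\mathrm{CCE}}/\log M\to1.$$

The construction is (2) with $z=(1,t,\dots,t^{d-2})$; see Appendix D.2. The large values of each network then change sign only near training inputs. A dense test set has most of its neighbor pairs between consecutive sign changes.

The table collects the limiting values at $n=d$ and $k=1$.

| Inputs and regime | $O_1$ | $\Delta_1$ | $\widehat{\mathrm{CCE}}/\log M$ |
|---|---|---|---|
| Gaussian; $d\to\infty$, then $N\to\infty$ | $0$ | $1$ | $0$ |
| Best possible; $d\to\infty$, then $N\to\infty$ | $1/3$ | $1/2$ | at least $1/2$ |
| Best possible; $N\gg d\gg1$ | $1$ | $0$ | $1$ |

## 5 Conclusion and Discussion

The complete loss of alignment found in [1] does not extend to all input distributions, but a partial loss does. When the test set is small relative to the training set, interpolating networks can agree on which inputs have large representations. They cannot agree on the signs of those representations. This accounts for the constants $1/3$ and $1/2$.

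SNR and sample size also play different roles once the input distribution may vary. The optimal overlap depends on the sample size, but it is attained even with pure-noise labels. High neighborhood alignment therefore does not, by itself, show that the labels contain any signal.

**Limitations and Future Directions.** We do not treat $n<d$, non-Gaussian label noise or trained nonlinear layers. Theorem 1 uses an iterated limit, and we have not shown that its constant holds throughout $1\ll N\ll n$. For the CCE we study the estimator rather than the population quantity, and for $N\ll n$ we prove only a lower bound on its optimum. Finally, the extremal inputs have very uneven norms. They show which guarantees are possible and are not proposed as models of real data.

## Appendix A Related Work

### A.1 Alignment of independently trained models

The closest work is [1], which builds on the Gaussian calculation and the experiments of [9]. Gröger et al. [3] compute the overlap of independent representations, whereas we bound the overlap that training can produce. Eaton et al. [10] give upper bounds on the squared disagreement of independently trained predictors. These works do not optimize neighborhood alignment over input distributions.

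### A.2 Distribution-free limits of interpolation

Mourtada [6] relates the risk of least squares to leverage scores, and Lemma 1(i) below is the standard identity behind that approach. Holzmüller [5] proves a universal error peak under the general position assumption used here. Further risk and tail bounds appear in [11, 12]. These results concern the size of the prediction error, which does not determine neighbor ranks.

Devroye and King [7] show that a hyperplane through randomly chosen points of a set splits that set almost evenly. They also use the moment curve as an extremal example. Lemma 1(iii) is a weighted least-squares analogue of their balance lemma, and Theorem 3 uses the same curve.

## Appendix B The Signs of the Noise Field

Let $\psi(a)=\mathbb E\,\mathrm{sign}(a+\epsilon)$ for $\epsilon\sim\mathcal N(0,1)$. This function is odd, and $|\psi(a)|\le\min(1,|a|)$. Below, $x$ and $x'$ are independent test inputs.

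**Lemma 1.** *In every admissible model:*

*(i)* $\ \mathbb E\,\dfrac1{1+v(x)}=\delta$.

*(ii)* $\ \mathbb E\Big(\dfrac{\kappa(x,x')}{(1+v(x))(1+v(x'))}\Big)^2\le\dfrac1{n+1}$.

*(iii) For every fixed $g\in L^2(P)$,* $\ \mathbb E\Big(\displaystyle\int g\,\psi(\xi)\,dP\Big)^2\le\dfrac{\|g\|_2^2}{n+1}$.

*Proof.* Place $m\in\{1,2\}$ test inputs, forming a matrix $X_0$, above the rows of $X$. Let $R$ be the orthogonal projector onto the complement of the column space of the resulting $(n+m)\times d$ matrix. The law of $R$ is invariant under simultaneous permutations of rows and columns. By the Woodbury identity, its leading $m\times m$ block is

$$R_0=I-X_0(X^\top X+X_0^\top X_0)^{-1}X_0^\top=\big(I+X_0(X^\top X)^{-1}X_0^\top\big)^{-1}.\tag{3}$$

(i) For $m=1$, we have $R_{11}=1/(1+v(x))$ and $\operatorname{tr}R=n+1-d$.

(ii) For $m=2$, equation (3) gives

$$|R_{12}|=\frac{|\kappa(x,x')|}{(1+v(x))(1+v(x'))-\kappa(x,x')^2}.$$

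Also $\sum_{j\ne1}R_{1j}^2\le R_{11}\le1$, so $\mathbb E R_{12}^2\le1/(n+1)$.

(iii) Keep $m=2$ and call the rows $x_1,\dots,x_{n+2}$. Put $e_i=\xi(x_i)+\epsilon_i$ for $i=1,2$, with fresh noise. The left side of (iii) equals

$$\mathbb E\big[g(x_1)g(x_2)\,\mathrm{sign}(e_1)\,\mathrm{sign}(e_2)\big].$$

Given the rows, $(e_1,e_2)\sim\mathcal N(0,R_0^{-1})$. Also given the rows, draw $\zeta\sim\mathcal N(0,R)$. Inverting a $2\times2$ covariance matrix reverses the sign of its correlation coefficient. Hence the signs of $(e_1,e_2)$ have the same conditional law as those of $(\zeta_1,-\zeta_2)$.

The left side is therefore $-\mathbb E\,Z_1Z_2$, where the variables $Z_i=g(x_i)\,\mathrm{sign}(\zeta_i)$ are exchangeable. The claim follows from

$$0\le\mathbb E\Big(\sum_iZ_i\Big)^2=(n+2)\|g\|_2^2+(n+2)(n+1)\,\mathbb E\,Z_1Z_2.\qquad\square$$

Fix $\eta\in(0,1)$ and $L\ge1$, and define

$$\sigma(x)=\mathrm{sign}(\xi(x))\,\mathbf 1\{|\xi(x)|>L,\ v(x)\ge\eta\}.$$

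Given the test set, let $\mu$ be the law of $(\sigma(x_1),\dots,\sigma(x_N))$ over the training set. Let $\mu^\circ$ be its law after each coordinate is multiplied by an independent fair sign. Write $\tau$ for the total variation distance between $\mu$ and $\mu^\circ$.

**Lemma 2.** *For fixed $\eta$, $L$ and $N$, we have $\mathbb E\tau\to0$ as $n\to\infty$, uniformly over $d\le n$ and admissible models.*

*Proof.* Let $\lambda=n^{-1/4}$, with $n$ large enough that $\lambda\le\eta$. We first show that every fixed $g$ with $|g|\le1$ satisfies

$$\mathbb E\Big|\int g\,\sigma\,dP\Big|\le(L+5)\sqrt\lambda.\tag{4}$$

Write $\sigma=\psi(\xi)+\chi$. By Lemma 1(iii), the first term contributes at most $\sqrt\lambda$. Given $X$ and $x$, the remainder $\chi(x)$ is an odd function of $\xi(x)$, bounded by $1$. We split its integral into three regions.

On $\{v<\lambda\}$, we have $|\chi|\le|\xi|$. This region contributes at most $\sqrt\lambda$.

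On $\{v>1/\lambda\}$, the Lebesgue integral of $|\chi|$ as a function of $\xi$ is at most $2L+2$. The density of $\xi$ is at most $\sqrt{\lambda/2\pi}$. This region contributes at most $(L+1)\sqrt\lambda$.

On $S=\{\lambda\le v\le1/\lambda\}$, we use Gebelein's inequality [13]. It states that functions of two jointly Gaussian variables have absolute correlation at most that of the variables themselves. Since $(1+v)/\sqrt v\le2/\sqrt\lambda$ on $S$, Lemma 1(ii) gives

$$\mathbb E\Big(\int_Sg\chi\,dP\Big)^2\le\mathbb E\Big[\mathbf 1\{x,x'\in S\}\frac{|\kappa(x,x')|}{\sqrt{v(x)v(x')}}\Big]\le\frac4{\lambda\sqrt n}=4\lambda.$$

This region contributes at most $2\sqrt\lambda$, which proves (4).

Functions on $\{-1,0,1\}^N$ are spanned by the finitely many monomials $\omega^e=\prod_i\omega_i^{e_i}$ with $e_i\in\{0,1,2\}$. If no exponent equals $1$, then $\mu$ and $\mu^\circ$ give the monomial the same mean. Otherwise its mean under $\mu^\circ$ is zero. For its mean under $\mu$, two independent training sets give

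$$\mathbb E\big(\mu[\omega^e]\big)^2=\mathbb E\prod_{i=1}^N\int(\sigma^a\sigma^b)^{e_i}\,dP\le\mathbb E\Big|\int\sigma^a\sigma^b\,dP\Big|.$$

Condition on $\mathcal D^b$ and apply (4) with $g=\sigma^b$. The right side tends to zero uniformly. $\square$

## Appendix C Distribution-Free Bounds

Draw an edge $i\to j$ when $j\in\mathcal N^A(i)$. For a scalar representation, the endpoints of an edge are at most $k$ places apart in sorted order. Hence each point has at most $2k$ incoming edges, and at most $2k^2$ edges cross any given level.

### C.1 Upper bound in Theorem 1

Let $\mathcal T$ be the test set, and put $p_j=\mathbb P(j\in\mathcal N^A(1)\mid\mathcal T)$ for $j\ge2$. Given $\mathcal T$, the two networks are i.i.d., so

$$\mathbb E\,O_k=\tfrac1k\,\mathbb E\|p\|^2.$$

Call an edge $1\to j$ of $A$ *quiet* if $v(x_1)<\eta$, *loud* if $\sigma(x_j)=\sigma(x_1)\ne0$, and *residual* otherwise. These cases are disjoint. They split $p$ into nonnegative vectors $p^{\rm q}+p^{\rm l}+p^{\rm r}$, and

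$$\|p\|^2\le\|p^{\rm q}+p^{\rm l}\|^2+2\langle p^{\rm r},p\rangle.\tag{5}$$

All $o(1)$ terms below are uniform over admissible models as $n\to\infty$, with the other parameters fixed.

**Quiet edges.** Let $\ell=\mathbb P(v(x_1)<\eta\mid\mathcal T)$. The entries of $p^{\rm q}$ are at most $\ell$ and sum to $k\ell$, so $\|p^{\rm q}\|^2\le k\ell^2$. Lemma 1(i) and Markov's inequality give $\mathbb E\ell\le(1+\eta)\delta$.

**Loud edges.** For $J\subseteq\{2,\dots,N\}$, the number of loud edges from $1$ into $J$ is at most

$$\mathbf 1\{\sigma(x_1)\ne0\}\,\min\big(k,\ \#\{j\in J:\sigma(x_j)=\sigma(x_1)\}\big).$$

Under $\mu^\circ$, its mean is at most $(1-\ell)\,\mathbb E\min(k,\mathrm{Bin}(|J|,\frac12))$. The last expectation equals $q_1+\dots+q_{|J|}$. Thus the decreasing rearrangement $(a_j)$ of $p^{\rm l}$ satisfies

$$\sum_{j\le m}a_j\le(1-\ell)\sum_{j\le m}q_j+k\tau\qquad(1\le m\le N-1).$$

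Summation by parts gives $\sum_ja_jb_j\le(1-\ell)\sum_jq_jb_j+k\tau$ for every nonincreasing sequence $(b_j)$ in $[0,1]$. Apply this first with $b=a$ and then with $b=q$:

$$\|p^{\rm l}\|^2\le kc_k(1-\ell)^2+2k\tau.$$

By convexity, $(\ell+(1-\ell)\sqrt{c_k})^2\le\ell+(1-\ell)c_k$. The triangle inequality and Lemma 2 now give

$$\tfrac1k\,\mathbb E\|p^{\rm q}+p^{\rm l}\|^2\le c_k+(1-c_k)(1+\eta)\delta+o(1).\tag{6}$$

**Residual edges.** The quantity $\mathbb E\langle p^{\rm r},p\rangle$ is the expected number of residual edges $1\to j$ of $A$ that are also edges of $B$.

Fix $h>0$. Call a point *bad* if $|s|>L$, or if both $v<\eta$ and $|\xi|>L$. Every residual edge has at least one of the following properties.

1. One of its endpoints is bad.
2. It crosses the level $2L$ or $-2L$.
3. It has length greater than $h$, and $|A(x_1)|\le2L$.
4. It has length at most $h$, with $|A(x_1)|\le2L$ and $v(x_1)\ge\eta$.

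Indeed, suppose an edge is not quiet and has none of these properties. Then both endpoints lie above $2L$, or both lie below $-2L$. Neither is bad, so they have the same nonzero value of $\sigma$, and the edge is loud.

We bound the first three classes by counting edges in the whole graph and using exchangeability. A point is bad with probability at most $(1+\mathrm{SNR})/L^2$, and it meets at most $3k$ edges. So class 1 contributes at most $3k(1+\mathrm{SNR})/L^2$. Class 2 contributes at most $4k^2/N$.

For class 3, partition $[-2L,2L]$ into $\lceil4L/h\rceil$ intervals of length at most $h$. A point with an outgoing edge longer than $h$ lies in an interval containing at most $k$ points. This class therefore contributes at most $k^2\lceil4L/h\rceil/N$.

For class 4, condition on $\mathcal T$, $\mathcal D^b$ and the training inputs of $A$. This fixes $\mathcal N^B(1)$. If $v(x_1)>n^{1/8}$, then $|A(x_1)|\le2L$ has conditional probability $o(1)$. If $\eta\le v(x_1)\le n^{1/8}$, we claim that, outside an event of probability $o(1)$, the conditional variances satisfy

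$$\operatorname{Var}\big(\xi(x_1)-\xi(x_j)\big)\ge\eta/2\qquad\text{for all }j\ge2.\tag{7}$$

When $v(x_j)\ge4v(x_1)$, this follows from the triangle inequality for standard deviations. Otherwise $(1+v(x_1))(1+v(x_j))\le10n^{1/4}$. By Lemma 1(ii), this occurs together with $|\kappa(x_1,x_j)|>\eta/4$ with probability $O(n^{-1/2})$. Off that event the variance is at least $v(x_1)-2|\kappa(x_1,x_j)|\ge\eta/2$. A union bound over $j$ proves the claim.

Under (7), each of the $k$ members of $\mathcal N^B(1)$ satisfies $|A(x_1)-A(x_j)|\le h$ with probability at most $2h/\sqrt\eta$. So class 4 contributes at most $2kh/\sqrt\eta+o(1)$.

**Conclusion.** Combining these estimates with (5) and (6),

$$\limsup_{N\to\infty}\limsup_{d\to\infty}\ \sup\mathbb E\,O_k\le c_k+(1-c_k)(1+\eta)\Big(1-\frac1\alpha\Big)+\frac{6(1+\mathrm{SNR})}{L^2}+\frac{4h}{\sqrt\eta}.$$

Let $h\to0$ and $L\to\infty$, and then $\eta\to0$. $\square$

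### C.2 Proof of Theorem 2(a)

Here $\xi$ and $v$ refer to $B$. For every real $s$,

$$\int_{\mathbb R}|\mathrm{sign}(a+s)-\psi(a)|\,da\le2\,\mathbb E|s-\epsilon|\le2\sqrt{1+s^2}.$$

Given $X$ and $x$, the mean of $|\mathrm{sign}\,B(x)-\psi(\xi(x))|$ is therefore at most

$$\min\Big(2,\ \frac{2\sqrt{1+s^2}}{\sqrt{2\pi v}}\Big)\le3\sqrt{\frac{1+s^2}{1+v}}.$$

To check the inequality, use the first term for $v\le1$ and the second for $v>1$. Cauchy–Schwarz and Lemma 1(i) give

$$\mathbb E\int|\mathrm{sign}\,B-\psi(\xi)|\,dP\le3\sqrt{(1+\mathrm{SNR})\,\delta}.\tag{8}$$

We bound the term $i=1$ of $\Delta_k$; the argument for the other terms is identical. For $j\ge2$, let $V_j$ be the set of values of $x_1$ for which $j\in\mathcal N^A(1)$. These sets depend only on $A$ and $x_2,\dots,x_N$, and $\sum_j\mathbf 1_{V_j}=k$. In particular, $\sum_j\sqrt{P(V_j)}\le\sqrt{kN}$. By Lemma 1(iii) and (8),

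$$\mathbb E\sum_j\Big|\int_{V_j}\mathrm{sign}\,B\,dP\Big|\le\sqrt{\frac{kN}n}+3k\sqrt{(1+\mathrm{SNR})\,\delta}.\tag{9}$$

Define the signed count

$$G(x)=\#\{l\ge2:B(x_l)\le B(x)\}-\#\{l\ge2:B(x_l)\le0\}.$$

It satisfies $|G|\le N-1$ and $G\,\mathrm{sign}\,B=|G|$. Every point lying between $x_1$ and $x_j$ in $B$ is at least as close to $x_1$ as $x_j$ is. Hence

$$r^B_{1j}\ge|G(x_1)-G(x_j)|\ge|G(x_1)|-G(x_j)\,\mathrm{sign}\,B(x_1).$$

The number $G(x_j)$ does not depend on $x_1$. Integrating over $x_1\in V_j$ and summing over $j$ gives

$$\mathbb E\sum_{j\in\mathcal N^A(1)}r^B_{1j}\ge k\,\mathbb E|G(x_1)|-(N-1)\,\mathbb E\sum_j\Big|\int_{V_j}\mathrm{sign}\,B\,dP\Big|.$$

Given $B$, the values $B(x_1)$ and $B(x_2)$ are i.i.d., so they have the same sign with probability at least $1/2$. By symmetry, $B(x_2)$ lies between $0$ and $B(x_1)$ with probability at least $1/4$. Thus $\mathbb E|G(x_1)|\ge(N-1)/4$. Multiply by $2/(k(N-1))$ and apply (9). $\square$

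## Appendix D Extremal Input Distributions

Consider (2), with $z$ either standard Gaussian or equal to $(1,t,\dots,t^{d-2})$. The first model has a density. In the second, $w\cdot x=w_1u+e^{Kt}Q(t)$ for a polynomial $Q$, and this is almost surely nonzero unless $w=0$. Both models are therefore admissible.

We fix all samples of $(u,t,z,\epsilon)$ and let $K\to\infty$. The labels do not depend on $K$.

Order one training set so that $t_1>\dots>t_n$. Let $\nu_1,\dots,\nu_{d-1}$ be the basis dual to $z_1,\dots,z_{d-1}$, and parametrize the weights as

$$w=\Big(\beta,\ \sum_{j<d}b_je^{-Kt_j}\nu_j\Big).$$

For $i<d$, the prediction at training point $i$ is $\beta u_i+b_i$. For $i\ge d$, it is

$$\beta u_i+\sum_{j<d}b_je^{K(t_i-t_j)}\,\nu_j\cdot z_i,$$

and each exponential tends to zero. In the coordinates $(\beta,b)$, the design matrix thus converges to a matrix of full column rank. The least-squares solution consequently converges to

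$$\beta=\frac{\sum_{i\ge d}u_iy_i}{\sum_{i\ge d}u_i^2},\qquad b_j=y_j-\beta u_j.$$

These numbers are almost surely nonzero, also when $\mathrm{SNR}=0$. Put $t_*=t_{d-1}$ and $\nu=b_{d-1}\nu_{d-1}$. At a test point,

$$A(x)=(\beta+o(1))\,u+e^{K(t-t_*)}\big(\nu\cdot z+o(1)\big).\tag{10}$$

Call a test point *inner* if $t<t_*$ and *outer* if $t>t_*$. The *sign* of an outer point is $\mathrm{sign}(\nu\cdot z)$. The *predecessors* of a point are the test points with smaller $t$, listed in decreasing order of $t$. By (10), the following hold almost surely for all large $K$.

- **(I)** From an inner point, the nearest points are the other inner points, ordered by distance in $u$.
- **(O)** From an outer point, all predecessors are nearer than all other points. The nearest are the outer predecessors of the same sign, in their listed order.

For (O), suppose $A(x)>0$. A predecessor $x'$ has $|A(x')|/A(x)\to0$, so its distance is $A(x)-A(x')<2A(x)$. A point with larger $t$ has $|A(x')|/A(x)\to\infty$.

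Our statistics are bounded for fixed $N$. By dominated convergence, their expectations as $K\to\infty$ can be bounded using (I) and (O).

### D.1 Gaussian directions

Given both training sets, the sign pairs $(\mathrm{sign}(\nu^a\cdot z),\mathrm{sign}(\nu^b\cdot z))$ are i.i.d. over test points and independent of $(u,t)$. Each sign is fair. Write $\varrho$ for the correlation of the pair. The lines spanned by $\nu^a$ and $\nu^b$ are independent and rotation invariant, so $\varrho\to0$ in probability as $d\to\infty$.

**Lower bound in Theorem 1.** Let $d\to\infty$ with $N$ fixed. Both thresholds $t_*^a,t_*^b$ converge in probability to $1-1/\alpha$. In the limit, the networks have the same inner points, and they give the outer points independent fair signs.

By (I), every inner point shares all its neighbors, provided there are more than $k$ inner points.

Consider an outer point with $m$ outer predecessors. By (O), its $j$-th predecessor, for $j\le m$, is a neighbor with probability $q_j$, independently in the two networks. Its expected fraction of shared neighbors is thus at least $\frac1k\sum_{j\le m}q_j^2$.

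Averaging over the points and letting $N\to\infty$ gives the lower bound $(1-1/\alpha)+c_k/\alpha$. $\square$

**Proof of Theorem 2(b).** Let $n=d$. Then $t_*$ is the second smallest of $n$ uniform variables and has mean $2/(n+1)$. The expected number of test points that are inner for at least one network is therefore at most $4N/n$. For these points we bound every rank by $N-1$.

Take any other point. Suppose it has $m$ predecessors, of which $m'$ are outer for both networks. Scan these $m'$ predecessors for a matching $A$-sign, continuing with fresh coins if necessary. Let $T$ be the time of the $k$-th match, so that $\mathbb ET=2k$.

If $T\le m'$, the matches are the neighbors in $A$. Given all $A$-signs, each match also has a matching $B$-sign with probability $(1+\varrho^2)/2\ge1/2$. By (O), its rank in $B$ is then at most $T$. Otherwise its rank is at most $m$. The expected average rank of the $k$ neighbors is thus at most

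$$2k+\frac m2+(N-1)\,\mathbb P(T>m').$$

The values of $m$ are distinct across these points, as are those of $m'$. Hence $\sum m\le N(N-1)/2$ and $\sum\mathbb P(T>m')\le2k$. It follows that

$$\limsup_{K\to\infty}\mathbb E\,\Delta_k\le\frac2{N(N-1)}\Big[2kN+\frac{N(N-1)}4+2k(N-1)+\frac{4N(N-1)}n\Big]\le\frac12+\frac{8k}{N-1}+\frac8n.$$

For the CCE, take $k=1$. The first bin contains the ranks $1,\dots,H$, where $H\to\infty$. If $T\le\min(m',H)$, the rank falls in that bin with probability at least $1/2$. Therefore

$$\liminf_{K\to\infty}\mathbb Ef_1\ge\tfrac12\big(1-2^{-H}-2/N-4/n\big),$$

and (1) completes the proof. $\square$

### D.2 The moment curve: proof of Theorem 3

Now $\nu\cdot z$ is a nonzero polynomial in $t$ of degree at most $d-2$. It vanishes at $t_1,\dots,t_{d-2}$ and hence nowhere else. Mark the values $t_1,\dots,t_{d-1}$ of both training sets, giving $2(d-1)$ marks.

Since $O_k$ is symmetric, we may assume $t_*^a\ge t_*^b$. Let $W$ be the number of test points between the two thresholds. We count the edges of $A$ that are not edges of $B$, according to their starting point.

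*Above both thresholds.* Suppose the point is not among the $k$ test points immediately above any mark. Then its first $k$ predecessors are outer and have its sign in both networks. By (O), they are its neighbors in both. The remaining points lose at most $2k^2(d-1)$ edges in total.

*Between the thresholds.* These points lose at most $kW$ edges.

*Below both thresholds.* If $A$ has at most $k$ inner points, at most $k^2$ edges are lost. Otherwise, all edges from these points end at inner points of $A$. The inner set of $B$ is a subset of that of $A$. By (I), an edge of $A$ within this subset is also an edge of $B$. So only edges ending at the $W$ intermediate points can be lost, and there are at most $2kW$ of them.

Altogether, at most $2k^2d+3kW$ of the $kN$ edges are lost. A uniform order statistic has variance at most $1/(4(n+2))$, so

$$\mathbb EW=N\,\mathbb E|t_*^a-t_*^b|\le N/\sqrt n.$$

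Hence

$$\liminf_{K\to\infty}\mathbb E\,O_k\ge1-\frac{2kd}N-\frac3{\sqrt n}.$$

The same family satisfies this bound with $k=1$. Choosing $K$ large for each $(n,d,N,k)$ and applying (1) gives the three simultaneous limits. $\square$
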